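\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,latexsym}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\def\mcA{\mathcal{A}}

\title{Maximizing social welfare among EF1 allocations for utility functions of low rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider allocating $m$ indivisible items to $n$ agents with non-negative additive utility functions, not necessarily normalized.
The goal is to maximize the utilitarian social welfare among the allocations that are envy-free up to one item (EF1).
Let $r$ be the rank of the $n \times m$ utility matrix.
It is at most the number of agent types, and it can be small even if all the agents are of different types.
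We give a $2^{O(r)}$-approximation algorithm whose running time is $f(r)\, m^{2r}$ times a polynomial in the input size.
Hence for every fixed rank a constant ratio is achievable in polynomial time, for any number of agents and of types.
Two lower bounds complement the algorithm.
For every fixed $r \ge 3$ and $\epsilon > 0$, it is NP-hard to approximate instances of rank at most $r$ within $2^{\lfloor (r+1)/4 \rfloor} - \epsilon$,
so the best polynomial-time ratio is $2^{\Theta(r)}$ unless P $=$ NP.
Moreover, unless FPT $=$ W[1], no algorithm that is fixed-parameter tractable in $r$ achieves a ratio bounded by a computable function of $r$.
\end{abstract}

\section{Introduction}
This paper is about finding an allocation of indivisible items that is envy-free up to one item and has nearly the largest social welfare among such allocations.
The problem is hard to approximate in general.
Ma et al.~\cite{MCC25} obtained constant ratios in several cases with two types of agents, in the hope that these would help in understanding the general problem.
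We show that a constant ratio is possible whenever the utility matrix has bounded rank, and that the best ratio is exponential in the rank.

There are $n$ agents $a_1, \ldots, a_n$ and a set $M$ of $m$ items.
Agent $a_i$ has a non-negative rational utility $u_i(g)$ for each item $g$, and $u_i(S) = \sum_{g \in S} u_i(g)$ for $S \subseteq M$.
The functions are {\em normalized} when every $u_i(M)$ equals $1$; we do not assume this.
An {\em allocation} $\mcA = (A_1, \ldots, A_n)$ consists of disjoint bundles of items, and it is {\em complete} if they cover $M$.
It is {\em envy-free up to one item} (EF1) if, for all $i, j$ with $A_j \ne \emptyset$, there is an item $g \in A_j$ with $u_i(A_i) \ge u_i(A_j \setminus g)$.
When this condition fails for a pair $i, j$, agent $a_i$ {\em strongly envies} $a_j$.
The problem USW-EF1 asks for a complete EF1 allocation maximizing the {\em utilitarian social welfare} $\sum_i u_i(A_i)$.
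We write $OPT$ for the maximum and $SOL$ for the welfare obtained by an algorithm, which is an $\alpha$-approximation if $OPT \le \alpha \cdot SOL$ always holds.
The size of an instance $I$, with the utilities written in binary, is denoted by $|I|$.

The {\em rank} $r$ of an instance is the rank of the $n \times m$ real matrix $(u_i(g))$, and we assume $r \ge 1$.
Agents with the same utility function are of the same {\em type}, so an instance with $k$ types has rank at most $k$.
Low rank is a much weaker assumption than few types.
If each item is described by $r$ numerical features and each agent weighs these features linearly in her own way, then the rank is at most $r$ while there may be $n$ types.

\subsection{Related work}
The notion of EF1 goes back to Lipton et al.~\cite{LMM04} and Budish~\cite{B11}.
The {\em envy-cycle elimination} (ECE) algorithm of \cite{LMM04} turns any EF1 allocation into a complete EF1 allocation in polynomial time, without lowering the utility of any agent.
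It is therefore enough for us to construct allocations that may leave items unassigned.

One way to approximate USW-EF1 is to compare with the maximum welfare over all allocations, fair or not.
The worst-case gap, called the price of EF1, is $\Theta(\sqrt n)$ for normalized functions and $\Theta(n)$ for unnormalized functions~\cite{BBS20,BLM21}.
The linear gap occurs already at rank one: take $n$ identical items that all agents want and one agent values far more than the others do.
So this comparison cannot give a ratio that depends on the rank alone.

Barman et al.~\cite{BGJ19} studied USW-EF1 when all the functions are multiples of a single function, which is the case $r = 1$.
They proved NP-hardness and gave a $2$-approximation algorithm, and they showed that the general problem is hard to approximate within a factor polynomial in $m$.
Aziz et al.~\cite{AHM23} solved the problem in pseudo-polynomial time for fixed $n$.
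Bu et al.~\cite{BLL25} gave a fully polynomial-time approximation scheme for $n = 2$ and an $n$-approximation algorithm in general.
For fixed $n \ge 3$ they proved an inapproximability factor of $\lfloor \frac {1 + \sqrt{4n-3}}2 \rfloor$, which implies a lower bound of $\Omega(\sqrt r)$ because $r \le n$.\footnote{In \cite{MCC25} this factor is quoted for instances with only three utility functions.
By Theorem~\ref{thm:main}, such a restriction cannot hold for all $n$ unless P $=$ NP.}
For two types of agents, Ma et al.~\cite{MCC25} achieved ratio $2$ for normalized functions and any $n$.
For $n = 3$ they achieved ratio $\frac 53$ for normalized functions and ratio $2$ for unnormalized functions.
For unnormalized functions and unbounded $n$, we know of no published constant ratio at any rank $r \ge 2$.

Few agent types have also been exploited for welfare maximization without a fairness constraint; see \cite{NE26} and the references there.
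Low rank has been used in scheduling on unrelated machines~\cite{BKT13} and in computing equilibria of large markets~\cite{KPS22}.

Several of our tools come from earlier work.
We use the barycentric spanners of Awerbuch and Kleinberg~\cite{AK08} and an ascending auction in the style of Garg and Kapoor~\cite{GK06}.
Certifying EF1 through item prices is an idea of Barman, Krishnamurthy and Vaish~\cite{BKV18}.
Bounding the rank of a matrix from below through its trace is a standard device; see for example \cite{A09}.
As in the reductions of \cite{BGJ19,BLL25}, our hard instances have one agent who carries almost all the welfare, while the other agents only restrict her bundle.

\subsection{Our contribution and organization of the paper}
Section~\ref{sec:alg} contains the main result, Theorem~\ref{thm:main}.
It gives an $O(r^8\, 256^r)$-approximation algorithm for USW-EF1 with running time $f(r)\, m^{2r} |I|^{O(1)}$.
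The ratio depends neither on the number of agents, nor on the number of types, nor on the scales of the utility functions.
The analysis bounds the loss of each agent separately.
As a result, the same ratio holds for meeting prescribed utility targets and for maximizing the minimum utility, both among EF1 allocations (Corollary~\ref{cor:targets}).
We have not optimized the constants, and we do not improve the small ratios known for the special cases in \cite{BGJ19,MCC25}.

In Section~\ref{sec:ratio} we prove that the ratio must be $2^{\Omega(r)}$ unless P $=$ NP, even when $r$ is fixed.
In Section~\ref{sec:time} we prove that, unless FPT $=$ W[1], the exponent of the running time must grow with $r$ for every ratio that is a computable function of $r$.
Under the Exponential Time Hypothesis (ETH), our exponent $O(r)$ is optimal up to a factor $O(\log r)$.

The algorithms of \cite{MCC25} rely on sorting the items by the quotient of their two utilities.
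From rank three on there is in general no such order, and we replace it by prices.
We first show that, after enumerating a small amount of information, a bipartite matching decides which agents are content with a single item.
The remaining agents compete for small items in an auction, lowering their demands when they are outbid.
The heart of the analysis is that no demand falls too far.
For every factor of $4$ that some agent loses, we find a set of items whose prices are set by agents who have lost less.
These sets together yield a matrix of rank at most $r$ and spectral radius at most $3$, to whose trace each set contributes at least $\frac 34$.
So there are at most $4r$ of them.

\section{A $2^{O(r)}$-approximation for unnormalized functions of rank $r$}
\label{sec:alg}
For $S \subseteq M$, let $u(S) = (u_1(S), \ldots, u_n(S))$.
All these vectors are non-negative and lie in one space of dimension $r$.
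Inequalities between vectors are meant coordinate-wise.
We begin with two facts from linear algebra.

\begin{lemma}[\cite{AK08}]
\label{lem:spanner}
Let $Z$ be a finite set of vectors spanning a space of dimension at most $r$.
Then $Z$ has a subset of at most $r$ vectors, called a {\em spanner}, such that every vector of $Z$ is a linear combination of them with coefficients in $[-1, 1]$.
\end{lemma}
\begin{proof}
Fix coordinates on the span of $Z$, and choose a basis from $Z$ whose determinant has the largest absolute value.
The bound on the coefficients follows from Cramer's rule.
\end{proof}

\begin{lemma}
\label{lem:trace}
Let $Q$ be a non-negative square matrix of rank at most $r$.
If $Qy \le \lambda y$ for a vector $y$ with positive entries, then the trace of $Q$ is at most $r \lambda$.
\end{lemma}
\begin{proof}
Let $Y$ be the diagonal matrix with diagonal $y$.
The matrix $Y^{-1} Q Y$ is non-negative and has row sums at most $\lambda$, so every eigenvalue of $Q$ has modulus at most $\lambda$.
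At most $r$ eigenvalues, counted with algebraic multiplicity, are non-zero.
\end{proof}

For the analysis we fix an arbitrary EF1 allocation $\mcA = (A_1, \ldots, A_n)$, which the algorithm does not know.
Different agents may need different items removed from a bundle before they stop envying it.
At rank $r$, one set of $r$ items serves them all.

\begin{definition}
\label{def:core}
For each $j$, let $R_j \subseteq A_j$ be a set of at most $r$ items whose vectors form a spanner of $\{u(g) : g \in A_j\}$.
The {\em core} of $A_j$ is $C_j = A_j \setminus R_j$.
The {\em envelope} of $\mcA$ is the vector $E$ given by $E_i = \max_j u_i(C_j)$.
\end{definition}

\begin{lemma}
\label{lem:core}
$E_i \le u_i(A_i)$ for every $i$.
\end{lemma}
\begin{proof}
For a non-empty $A_j$, take $g \in A_j$ with $u_i(A_j \setminus g) \le u_i(A_i)$.
The spanner property and non-negativity give $u_i(g) \le u_i(R_j)$.
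Hence $u_i(C_j) = u_i(A_j) - u_i(R_j) \le u_i(A_j \setminus g) \le u_i(A_i)$.
\end{proof}

\subsection{Estimating the envelope by a frame}
The algorithm will enumerate the following objects, of which there are at most $(m(m+1))^r$.

\begin{definition}
\label{def:frame}
A {\em frame} is a tuple $(b^1, \ldots, b^r)$ of vectors, each of the form $k \cdot u(g)$ with $k \in \{0, 1, \ldots, m\}$ and $g \in M$.
Its {\em sum} is $T = b^1 + \cdots + b^r$.
The frame is {\em valid} for $\mcA$ if
\begin{enumerate}
\parskip=0pt
\item $b^s \le E$ for every $s$;
\item for every subset $S$ of a core, $u(S)$ is a linear combination of $b^1, \ldots, b^r$ with coefficients in $[-2r, 2r]$.
\end{enumerate}
\end{definition}

The two conditions imply that the sum of a valid frame satisfies
\begin{equation}
\label{eq:TE}
T / r \le E \le 2r\, T.
\end{equation}

\begin{lemma}
\label{lem:frame}
Some frame is valid for $\mcA$.
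\end{lemma}
\begin{proof}
Let $Z$ consist of the vectors $k \cdot u(g)$, with $k \in \{0, \ldots, m\}$ and $g \in M$, that are at most $E$.
Take a spanner of $Z$ and pad it with zero vectors to get a frame.
The first condition holds.

Let $S$ be a non-empty subset of a core, so that $u(S) \le E$.
Consider minimizing $\sum_{g \in S} y_g$ subject to $\sum_{g \in S} y_g u(g) = u(S)$ and $y \ge 0$.
The all-ones vector is feasible, and the system of equations has rank at most $r$.
So a basic optimal solution has at most $r$ non-zero entries, each at most $m$.
For each non-zero entry put $k_g = \max\{1, \lfloor y_g \rfloor\}$.
We have $k_g u(g) \le u(S)$, either because $k_g \le y_g$ or because $k_g = 1$ and $g \in S$.
Thus $k_g u(g) \in Z$, and also $y_g \le 2 k_g$.
It follows that $u(S)$ is a combination of at most $r$ vectors of $Z$ with coefficients in $[0, 2]$.
Expanding these vectors in the spanner gives the second condition.
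\end{proof}

\subsection{Heavy agents and light agents}
A frame divides the items into two kinds and the agents into a bounded number of classes.
Both divisions can be computed from the frame alone.

\begin{definition}
\label{def:light}
Given a frame with sum $T$, an item $g$ is {\em light} if $u(g) \le T / (200 r^2)$, and {\em heavy} otherwise.

Let $N_+ = \{i : T_i > 0\}$.
Two agents $a_i, a_j$ with $i, j \in N_+$ are in the same {\em class} if
$\lfloor 40 r^3 b^s_i / T_i \rfloor = \lfloor 40 r^3 b^s_j / T_j \rfloor$ for every $s$.
The agents with $T_i = 0$ form one further class.
\end{definition}

There are at most $(40 r^3 + 1)^r + 1$ classes.
In the rest of this subsection the frame is valid for $\mcA$.
By Eq.~(\ref{eq:TE}),
\begin{equation}
\label{eq:light}
u(g) \le \frac E{200 r} \quad \mbox{for every light item } g.
\end{equation}
Let $L_j$ be the set of light items in $C_j$.
We call agent $a_j$ {\em light} if $u_j(L_j) \ge 0.9\, u_j(A_j)$, and {\em heavy} otherwise.
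The next two lemmas show that a heavy agent can be served by one heavy item, and that a light agent can be replaced by any agent of her class.

\begin{lemma}
\label{lem:heavy}
If $a_j$ is heavy, then $A_j$ contains a heavy item $g$ with
\[
u_j(g) \ge \frac {u_j(A_j)}{5000\, r^4} \ge \frac {T_j}{5000\, r^5}.
\]
\end{lemma}
\begin{proof}
We first count the heavy items in $C_j$.
For each such item $g$, choose an index $i(g)$ with $u_{i(g)}(g) > T_{i(g)} / (200 r^2)$.
Here $T_{i(g)} > 0$, since $0 < u_{i(g)}(g) \le E_{i(g)} \le 2r\, T_{i(g)}$.
Define a matrix indexed by these items by $Q_{g, g'} = u_{i(g)}(g') / T_{i(g)}$.
It has rank at most $r$, and its row sums are at most $2r$ by Eq.~(\ref{eq:TE}).
Its trace is therefore at most $2 r^2$ by Lemma~\ref{lem:trace}.
Every diagonal entry exceeds $1 / (200 r^2)$, so $C_j$ has at most $400 r^4$ heavy items and $A_j$ has at most $401 r^4$.

By Eq.~(\ref{eq:light}) and Lemma~\ref{lem:core}, the light items in $R_j$ are together worth at most $u_j(A_j) / 200$ to $a_j$.
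Since $a_j$ is heavy, the heavy items of $A_j$ are worth more than $0.095\, u_j(A_j)$ to her.
The most valuable of them satisfies the first inequality, as $401 / 0.095 < 5000$.
The second inequality holds because $u_j(A_j) \ge E_j \ge T_j / r$.
\end{proof}

\begin{lemma}
\label{lem:class}
If $a_j$ is light, $j \in N_+$, and $a_i$ is in the class of $a_j$, then $u_i(L_j) \ge 0.8\, E_i$.
\end{lemma}
\begin{proof}
By Definitions~\ref{def:frame} and~\ref{def:light}, every subset $S$ of a core satisfies
\[
\left| \frac {u_i(S)}{T_i} - \frac {u_j(S)}{T_j} \right| \le r \cdot 2r \cdot \frac 1{40 r^3} = \frac 1{20 r}.
\]
Taking the maximum over the cores gives $E_j / T_j \ge E_i / T_i - 1/(20 r)$.
Also $u_j(L_j) \ge 0.9\, E_j$ by Lemma~\ref{lem:core}.
Therefore
\[
\frac {u_i(L_j)}{T_i} \ge 0.9\, \frac {E_j}{T_j} - \frac 1{20 r} \ge 0.9\, \frac {E_i}{T_i} - \frac 1{10 r} \ge 0.8\, \frac {E_i}{T_i},
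\]
where the last step uses $E_i / T_i \ge 1/r$.
\end{proof}

\subsection{An auction for the light items}
We use the constants
\[
K = 5000\, r^5, \qquad D = 8 r^2 K \cdot 256^r, \qquad q = 1 + \frac 1{200 m}.
\]
The procedure {\sc Algo1}, given in Algorithm~\ref{Algo1}, takes any frame and a non-empty set $P \subseteq N_+$ of indices of {\em active} agents.
Every agent $a_i$ with $i \in N_+$ has a {\em demand} $d_i > 0$, and her {\em bid} for a light item $g$ is $v_i(g) = u_i(g) / d_i$.
Every light item has an owner $o(g) \in N_+$, and its {\em price} $p(g) = v_{o(g)}(g)$ is the current bid of its owner.
Bids and prices extend additively to sets.
We write $Z_i$ for the set of items owned by $a_i$, so $p(Z_i) \ge 1$ means that these items meet her demand.

Only active agents take items from others or lower their demands.
The inactive agents receive none of the items they own.
Their bids act as reserve prices, which protect them from envy.

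\begin{algorithm}[ht]
\caption{{\sc Algo1} for allocating light items}
\label{Algo1}
{\bf Input:} A frame with sum $T$, and a non-empty set $P \subseteq N_+$.

{\bf Output:} Disjoint bundles $X_i$, $i \in P$, of light items, or ``failure''.
\begin{algorithmic}[1]
\State Set $d_i = T_i / K$ for every $i \in N_+$;
\State for every light item $g$, let $o(g)$ be an index $i \in N_+$ maximizing $v_i(g)$;
\While{(some $i \in P$ has $p(Z_i) < 1$)}
	\If{(some light item $g$ has $v_i(g) > q \cdot p(g)$)}
		\State set $o(g) = i$;
	\Else
		\State set $d_i = d_i / q$, and return ``failure'' if now $d_i < T_i / D$;
	\EndIf
\EndWhile
\State order each set $Z_i$, $i \in P$, arbitrarily;
\State find $\delta \in \{1, q^{-2}, \ldots, q^{-2m}\}$ such that no prefix of these sets has its price in $[\delta / q^2, \delta)$;
\State for every $i \in P$, return the shortest prefix $X_i$ of $Z_i$ with $p(X_i) \ge \delta$.
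\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:invariant}
The while-loop of {\sc Algo1} runs in polynomial time.
Initially and after each iteration, including one that reports failure, the following hold.
\begin{enumerate}
\parskip=0pt
\item[(a)] $v_i(g) \le q^2 p(g)$ for every $i \in N_+$ and every light item $g$.
\item[(b)] If $d_i$ has been lowered at least once, then $Z_i$ has price less than $q$ after the removal of at most one item.
\end{enumerate}
\end{lemma}
\begin{proof}
Prices never decrease, and initially $v_i(g) \le p(g)$.
The bids of $a_i$ change only when $d_i$ is lowered.
Just before that, $v_i(g) \le q \cdot p(g)$ for all light $g$, and the bids are then multiplied by $q$.
This proves (a).

Right after $d_i$ is lowered, $p(Z_i) < q$.
Right after $a_i$ takes an item $g$, $p(Z_i \setminus g) < 1$.
Any other iteration leaves $Z_i$ and its prices unchanged, or removes an item from $Z_i$.
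This proves (b).

Each demand is lowered at most $1 + \log_q (D/K) = O(mr)$ times.
Before a failure, every bid for $g$ is at most $D/K$ times the initial price of $g$.
A change of owner raises the price by a factor of more than $q$, so each item changes its owner $O(mr)$ times.
(An item of initial price $0$ never does.)
All the numbers involved have polynomial length.
\end{proof}

Property (a) holds only up to the factor $q^2$, whereas we need exact EF1.
The common cutoff $\delta$ removes this error.

\begin{lemma}
\label{lem:ef1}
Suppose {\sc Algo1} does not report failure.
Then $\delta$ exists, and $u_i(X_i) \ge T_i / (2D)$ for every $i \in P$.
Moreover, extend the output to an allocation by giving every $a_i$ with $i \notin P$ a bundle $X_i$ that is empty or a single heavy item, and that satisfies $u_i(X_i) \ge T_i / K$.
Every such allocation is EF1.
\end{lemma}
\begin{proof}
The $m+1$ candidate intervals are disjoint, and there are at most $m$ non-empty prefixes.
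So $\delta$ exists, and $1 \ge \delta \ge q^{-2m} > \frac 12$.
Since $p(Z_i) \ge 1$, the prefix $X_i$ exists for each $i \in P$, and $u_i(X_i) = d_i\, p(X_i) \ge \delta d_i \ge T_i / (2D)$.
For $i \in N_+ \setminus P$ we have $u_i(X_i) \ge T_i / K = d_i$.
Thus $u_i(X_i) \ge \delta d_i$ for all $i \in N_+$.

Nobody strongly envies an agent who has at most one item.
Let $j \in P$, and let $g$ be the last item of $X_j$.
Then $p(X_j \setminus g) < \delta$, and hence $p(X_j \setminus g) < \delta / q^2$ by the choice of $\delta$.
For $i \in N_+$, Lemma~\ref{lem:invariant}(a) gives
\[
u_i(X_j \setminus g) \le d_i\, q^2\, p(X_j \setminus g) < \delta d_i \le u_i(X_i).
\]
An agent with $T_i = 0$ values every light item at $0$, so she does not envy $a_j$.
\end{proof}

\subsection{Bounding the demands by the rank}
We now show that the auction succeeds for suitable inputs.
The following lemma concerns the bids, owners and prices at any one moment of the auction.
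The sets in it need not be disjoint.

\begin{lemma}
\label{lem:chain}
Let $t_0 > 0$ and $t_h = 4^h t_0$.
Suppose $S_1, \ldots, S_J$ are sets of light items such that, for all $h, h' \in \{1, \ldots, J\}$,
\begin{enumerate}
\parskip=0pt
\item[(i)] $p(S_h) \ge \frac 34 t_h$;
\item[(ii)] $v_i(S_h) \le t_h$ for every $i \in N_+$;
\item[(iii)] $v_{o(g)}(S_{h'}) \le t_h$ for every $g \in S_h$.
\end{enumerate}
Then $J \le 4r$.
\end{lemma}
\begin{proof}
Define a square matrix indexed by the pairs $(h, g)$ with $g \in S_h$ by
\[
Q_{(h, g), (h', g')} = \frac {v_{o(g)}(g')}{t_h}.
\]
It arises from the utility matrix by selecting rows and columns, with repetition, and scaling the rows.
So it is non-negative and has rank at most $r$.
By (i), its trace is $\sum_h p(S_h) / t_h \ge \frac 34 J$.

Let $y_{(h, g)} = 2^{-h}$.
By (ii) and (iii), $v_{o(g)}(S_{h'}) \le \min\{t_h, t_{h'}\}$ for $g \in S_h$, and therefore
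\[
(Qy)_{(h, g)} \le \sum_{h'=1}^J 2^{-h'} \min\{1, 4^{h'-h}\} = 2^{-h} \sum_{h'=1}^J 2^{-|h - h'|} \le 3\, y_{(h, g)}.
\]
Lemma~\ref{lem:trace} gives $\frac 34 J \le 3r$.
\end{proof}

\begin{lemma}
\label{lem:success}
Suppose the frame is valid for $\mcA$, and in every class the number of active agents is at most twice the number of light agents.
Then {\sc Algo1} does not report failure.
\end{lemma}
\begin{proof}
Assign to every $i \in P$ a light agent $a_j$ of the same class, using each light agent at most twice, and put $B_i = L_j$.
Then each $B_i$ is a subset of a core, each item lies in at most two of the $B_i$, and $u_i(B_i) \ge 0.8\, E_i$ by Lemma~\ref{lem:class}.

Suppose the procedure reports failure, and consider its state at that moment.
For $i \in N_+$, we have $E_i > 0$ by Eq.~(\ref{eq:TE}), and we define the {\em shortfall} $\sigma_i = E_i / d_i$.
Let $t_0 = 2rK$ and $t_h = 4^h t_0$.
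By Eq.~(\ref{eq:TE}), an agent whose demand has never been lowered has shortfall at most $t_0$,
and the agent causing the failure has shortfall greater than $D / r = t_{4r+1}$.
We construct sets $S_1, \ldots, S_{4r+1}$ that contradict Lemma~\ref{lem:chain}.

Fix $h \in \{1, \ldots, 4r+1\}$, and write $t = t_h$.
Let
\[
H = \{i \in N_+ : \sigma_i \ge t\}, \qquad Z_H = \bigcup_{i \in H} Z_i.
\]
The set $H$ is non-empty, and each of its agents has lowered her demand, so $H \subseteq P$.
Define the capped price $\bar p(g) = \min\{p(g), t / 200\}$, extended additively to sets.
For $i \in H$ and a light item $g$, Lemma~\ref{lem:invariant}(a) gives
\[
p(g) \ge \frac {v_i(g)}{q^2} = \frac {\sigma_i}{q^2} \cdot \frac {u_i(g)}{E_i} \ge \frac t{q^2} \cdot \frac {u_i(g)}{E_i}.
\]
The right-hand side is at most $t / 200$ by Eq.~(\ref{eq:light}), so it is also a lower bound on $\bar p(g)$.
Since $q \le 1.005$, summing over $B_i$ yields
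\begin{equation}
\label{eq:supply}
\bar p(B_i) \ge 0.8\, t / q^2 \ge 0.79\, t \quad \mbox{for every } i \in H.
\end{equation}
On the other hand, Lemma~\ref{lem:invariant}(b) and $t \ge 8K$ give $\bar p(Z_i) \le t / 200 + q \le 0.01\, t$ for every $i \in H$.
Hence
\[
\sum_{i \in H} \bar p(B_i \cap Z_H) \le 2\, \bar p(Z_H) \le 0.02\, t\, |H|.
\]
Together with Eq.~(\ref{eq:supply}), this shows that some $i \in H$ has $p(B_i \setminus Z_H) \ge \bar p(B_i \setminus Z_H) \ge 0.77\, t$.
Let $S_h$ be an inclusion-minimal subset of $B_i \setminus Z_H$ with price at least $\frac 34 t$.
Condition (i) holds.

Every item $g \in S_h$ has an owner $l$ with $\sigma_l < t$.
By Eq.~(\ref{eq:light}), its price is $\sigma_l\, u_l(g) / E_l < t / 200$.
So $p(S_h) < 0.755\, t$ by minimality, and (ii) follows from Lemma~\ref{lem:invariant}(a).
Finally, every $S_{h'}$ is a subset of a core, so the same owner satisfies $v_l(S_{h'}) \le E_l / d_l = \sigma_l < t$.
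This is (iii), and we have reached the contradiction.
\end{proof}

\subsection{The complete algorithm}
It remains to choose the active agents.
By Lemma~\ref{lem:success}, we only need to know the number of light agents in each class up to a factor of $2$.

\begin{definition}
\label{def:guess}
A {\em guess} consists of a frame and, for each class, a number of {\em slots} from $\{0, 1, 2, 4, \ldots, 2^{\lceil \log_2 n \rceil}\}$.
Its {\em graph} is the bipartite graph with the agents on one side, the heavy items and the slots on the other side, and the following edges:
\begin{enumerate}
\parskip=0pt
\item an edge of weight $u_i(g)$ between $a_i$ and each heavy item $g$ with $u_i(g) \ge T_i / K$;
\item an edge of weight $T_i / (2D)$ between $a_i$ and each slot of her class.
\end{enumerate}
A matching in this graph is {\em full} if it covers all the agents.
\end{definition}

To {\em realize} a full matching, we proceed as follows.
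Every agent matched to a heavy item receives that item.
The agents $a_i$ with $i \in N_+$ who are matched to slots, if there are any, are made active and receive their bundles from {\sc Algo1}.
The other agents have $T_i = 0$ and receive nothing.
If there is no failure, the ECE algorithm completes the allocation and we say that the realization {\em succeeds}.
By Lemma~\ref{lem:ef1}, a successful realization gives a complete EF1 allocation in which the utility of every agent is at least the weight of her matching edge.

Put $\alpha_r = 6rD = 240000\, r^8\, 256^r$.

\begin{lemma}
\label{lem:guess}
For every EF1 allocation $\mcA$, there is a guess whose graph has the following two properties.
\begin{enumerate}
\parskip=0pt
\item Some full matching gives every agent $a_i$ an edge of weight at least $u_i(A_i) / \alpha_r$.
\item The realization of every full matching succeeds.
\end{enumerate}
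\end{lemma}
\begin{proof}
Take a valid frame from Lemma~\ref{lem:frame}.
Give no slots to a class without light agents.
For any other class, round its number of light agents up to a power of two, and give it that many slots.
The second property follows from Lemma~\ref{lem:success}.

For the first property, match each heavy agent to the item given by Lemma~\ref{lem:heavy}.
These items lie in different bundles, the edges exist, and their weights are large enough because $5000\, r^4 \le \alpha_r$.
Match the light agents to distinct slots of their classes.
A light agent $a_j$ has
\[
u_j(A_j) \le \frac {u_j(L_j)}{0.9} \le \frac {E_j}{0.9} \le 3r\, T_j = \alpha_r \cdot \frac {T_j}{2D},
\]
as required.
\end{proof}

The algorithm {\sc Approx2}, given in Algorithm~\ref{Approx2}, tries all the guesses.

\begin{algorithm}[ht]
\caption{{\sc Approx2} for utility functions of rank $r$}
\label{Approx2}
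{\bf Input:} $n$ agents with additive utility functions over $m$ items.

{\bf Output:} A complete EF1 allocation.
\begin{algorithmic}[1]
\State Compute the rank $r$;
\For{(every guess whose graph has a full matching)}
	\State find a full matching of maximum weight;
	\State realize it, and record the allocation if the realization succeeds;
\EndFor
\State return a recorded allocation with the largest welfare.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For non-negative additive utility functions of rank $r$, {\sc Approx2} is an $\alpha_r$-approximation algorithm for USW-EF1, where $\alpha_r = O(r^8\, 256^r)$.
Its running time is $f(r)\, m^{2r} |I|^{O(1)}$, where $f(r) = 2^{(2r)^{O(r)}}$.
\end{theorem}
\begin{proof}
Every recorded allocation is complete and EF1.
Apply Lemma~\ref{lem:guess} to an optimal allocation.
For the resulting guess, the matching found has weight at least $OPT / \alpha_r$ and its realization succeeds.
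Hence $SOL \ge OPT / \alpha_r$.

Each guess is processed in polynomial time, by Lemma~\ref{lem:invariant}.
There are at most $2^r m^{2r}$ frames.
With $c = (40 r^3 + 1)^r + 1$, the number of ways to choose the slots for one frame is at most
$(\log_2 n + 3)^c \le c!\, e^{\log_2 n + 3} \le 21\, c!\, n^2$.
\end{proof}

Since Lemma~\ref{lem:guess} treats each agent separately, other objectives only require a different choice of matching.

\begin{corollary}
\label{cor:targets}
Under the assumptions and within the running time of Theorem~\ref{thm:main}, one can do each of the following.
\begin{enumerate}
\parskip=0pt
\item Given targets $\gamma_1, \ldots, \gamma_n \ge 0$ as part of the input, either find a complete EF1 allocation giving every $a_i$ utility at least $\gamma_i / \alpha_r$,
or correctly report that no EF1 allocation gives every $a_i$ utility at least $\gamma_i$.
\item Find a complete EF1 allocation whose minimum utility is at least $1 / \alpha_r$ times that of any EF1 allocation.
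\end{enumerate}
\end{corollary}
\begin{proof}
For the first task, delete from each graph the edges at $a_i$ of weight less than $\gamma_i / \alpha_r$, for all $i$, and realize a full matching if one remains.
Any successful realization is a solution.
By Lemma~\ref{lem:guess}, one of them succeeds if some EF1 allocation meets the targets.
For the second task, realize in each graph a full matching whose smallest weight is as large as possible, and return the best allocation found.
\end{proof}

\begin{remark}
\label{rem:normalized}
For normalized functions there is a much simpler $r$-approximation.
Let $i(g)$ maximize $u_i(g)$.
The matrix $Q_{g, g'} = u_{i(g)}(g')$ has row sums $1$, so $OPT \le \sum_g u_{i(g)}(g) \le r$ by Lemma~\ref{lem:trace}.
Brustle et al.~\cite{BDN20} compute in polynomial time a complete EF1 allocation whose welfare cannot be increased by permuting its bundles.
Averaging over the permutations shows that its welfare is at least $\frac 1n \sum_i u_i(M) = 1$.
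For two types this is the ratio $2$ of \cite{MCC25}.
\end{remark}

\section{A $2^{\Omega(r)}$ lower bound on the ratio for unnormalized functions}
\label{sec:ratio}
In this section and the next, utilities that are not specified are $0$.
We use the following direct consequence of the definition of EF1: if $S$ is a non-empty subset of any bundle of an EF1 allocation $\mcA$, then every agent $a_i$ has
\begin{equation}
\label{eq:subset}
u_i(A_i) \ge u_i(S) - \max_{g \in S} u_i(g).
\end{equation}

We start from the NP-complete problem {\sc Exact Cover by 3-Sets}~\cite{GJ79} on the ground set $\{0, \ldots, 3k-1\}$, with its usual encoding by numbers.
Let $\beta = k+1$.
A triple $\tau$ is encoded by the {\em size} $\beta^{3k} + \sum_{e \in \tau} \beta^e$, and the target is $B = k \beta^{3k} + \sum_{e=0}^{3k-1} \beta^e$.
The sizes of an exact cover sum to $B$.
Conversely, a multiset of sizes with sum $B$ has at most $k$ members, so no carry occurs in base $\beta$ and its triples form an exact cover.
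Let $s^*$ be the largest size.

Fix an integer $\ell \ge 1$ and put $W = 2^\ell$.
The instance has levels $j = \ell, \ell-1, \ldots, -1$.
Level $j$ has $n_j$ agents and an item set $M_j$.
For $j \ge 1$ we take $|M_j| = 2^j n_j$, and for $j \ge 2$ the items of $M_j$ are divided equally among four colors.
\begin{itemize}
\parskip=0pt
\item
Level $\ell$ has a single agent, who values each item of $M_\ell$ at a large number $\Omega$.
\item
For $1 \le j < \ell$, level $j$ has $|M_{j+1}| + 1$ agents for each of the six pairs of colors.
Such an agent values each item of $M_j$ at $W$, and each item of $M_{j+1}$ having one of her two colors at $W+1$.
\item
Level $0$ has $n_0 = |M_1| + 1$ agents, and $M_0$ has $2 n_0$ items of each size.
These agents value each item of $M_0$ at its size, and each item of $M_1$ at $B + s^*$.
\item
Level $-1$ has $2|M_0| + 1$ agents and equally many items.
These agents value each item of $M_{-1}$ at $B$, and each item of $M_0$ at its size.
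\end{itemize}
For fixed $\ell$ the instance has polynomial size.
For $1 \le j < \ell$, consider the four functions that equal $W/2$ on $M_j$ and $W+1$ on one color of $M_{j+1}$.
Every utility function of level $j$ is a sum of two of them.
So the rank is at most $4(\ell - 1) + 3 = 4\ell - 1$.

\begin{lemma}
\label{lem:yes}
If an exact cover exists, then $OPT \ge 2^\ell \Omega$.
\end{lemma}
\begin{proof}
Give each agent of level $-1$ one item of $M_{-1}$.
Give each agent of level $0$ items with the sizes of the cover, and one more item of size $s^*$.
Give each agent of level $j \ge 1$ exactly $2^j$ items of $M_j$, equally many of each color when $j \ge 2$.

An agent values all the bundles of her own level equally.
The only other bundles of positive value to her are those of the next level.
After its best item is removed, such a bundle is worth $B$ to an agent of level $-1$, and $B + s^*$ to an agent of level $0$.
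To an agent of level $1 \le j < \ell$ it is then worth $(2^j - 1)(W + 1) \le 2^j W$.
In each case this is at most her own utility, so the allocation is EF1.
The ECE algorithm completes it.
\end{proof}

\begin{lemma}
\label{lem:no}
If no exact cover exists, then no bundle of an EF1 allocation contains two items of $M_j$, for any $j \ge 1$.
\end{lemma}
\begin{proof}
At level $-1$, at most $|M_0|$ agents hold an item of $M_0$, and at most $|M_0|$ agents hold two or more items of $M_{-1}$.
So some agent of this level has utility at most $B$.
By Eq.~(\ref{eq:subset}), in every bundle the items of $M_0$ other than a largest one have total size at most $B$.
This total cannot equal $B$, so the items of $M_0$ in any bundle have total size less than $B + s^*$.
Some agent of level $0$ holds no item of $M_1$, and her utility is thus less than $B + s^*$.
Eq.~(\ref{eq:subset}) now gives the claim for $j = 1$.

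Suppose the claim holds for some $j < \ell$, and take two items of $M_{j+1}$.
Choose a pair of colors that includes the colors of both.
One of the agents of level $j$ with this pair holds no item of $M_{j+1}$, so her utility is at most $W$.
She values each of the two items at $W+1$, and by Eq.~(\ref{eq:subset}) they are in different bundles.
\end{proof}

\begin{theorem}
\label{thm:ratio}
For every fixed $r \ge 3$ and $\epsilon > 0$, it is NP-hard to approximate USW-EF1 within $2^{\lfloor (r+1)/4 \rfloor} - \epsilon$ for unnormalized functions of rank at most $r$.
\end{theorem}
\begin{proof}
Take $\ell = \lfloor (r+1)/4 \rfloor$.
Let $U$ be the sum of $u_i(M)$ over the agents below level $\ell$, and take $\Omega = \lceil 2^\ell / \epsilon \rceil\, U$.
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, $OPT \ge 2^\ell \Omega$ if an exact cover exists, and $OPT \le \Omega + U$ otherwise.
The quotient of these two bounds exceeds $2^\ell - \epsilon$.
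\end{proof}

\section{A lower bound on the running time for unnormalized functions}
\label{sec:time}
The factor $m^{2r}$ in Theorem~\ref{thm:main} comes from enumerating the frames.
We show that a factor of this kind is needed even for far worse ratios.
The reduction makes use of having many types in a space of small dimension.

An instance of {\sc Partitioned Subgraph Isomorphism} can be described as follows.
We are given a graph $F$ with $k$ edges and no isolated vertex, a set $[h] = \{1, \ldots, h\}$ of labels, and for each edge $e$ a non-empty set $O_e$ of allowed labelings of its two ends.
The question is whether the vertices can be labeled so that every edge has an allowed labeling.
This problem generalizes {\sc Clique} and is W[1]-hard with parameter $k$.
Under ETH it has no algorithm with running time $f(k)\, h^{o(k / \log k)}$~\cite{M10}.

Call each vertex and each edge of $F$ a {\em group}; there are at most $3k$ groups.
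The {\em options} of a vertex are the labels, and the options of an edge $e$ are the members of $O_e$.
For an edge $e$ and an end $x$ of $e$, an option $o$ of $x$ agrees with an option $o'$ of $e$ exactly when
\[
o + (h + 1 - o'(x)) \le h + 1 \quad \mbox{and} \quad (h + 1 - o) + o'(x) \le h + 1.
\]
So the task is to select an option $o_z$ for every group $z$, subject to $4k$ {\em constraints}.
Each constraint $c$ involves two groups $z, z'$ and has the form
\begin{equation}
\label{eq:constraint}
w_{c, z}(o_z) + w_{c, z'}(o_{z'}) \le h + 1,
\end{equation}
where the functions $w_{c, z}$ and $w_{c, z'}$ take values in $[h]$.

Let $\ell$ be a positive integer.
There are $\ell$ items called {\em prizes}.
For each group $z$ and each of its options $o$, there are $\ell(\ell + 1)$ {\em option items} of kind $(z, o)$.
Let $R$ be the total number of option items plus one, and put $G = 8khR$ and $\lambda = \ell (G + 1)$.
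There are also $R(h+1)$ {\em tickets} for each constraint, and $G$ {\em tokens}.
The agents are as follows.
\begin{itemize}
\parskip=0pt
\item
Agent $a_1$ values each prize at $\Omega$, where $\Omega$ is the sum of $u_i(M)$ over all the other agents.
\item
Each group $z$ has $\ell + 1$ {\em choosers}, who value each prize and each option item of $z$ at $1$.
\item
For each constraint $c$, each of its two groups $z$, and each $y \in [h]$, there are $R$ {\em guards} of kind $(c, z, y)$, making $G$ guards in all.
Such a guard values a token at $1 / (G+1)$, a ticket of $c$ at $\ell \lambda^h$, and an option item of kind $(z, o)$ at $\lambda^{w_{c, z}(o) - y}$.
\end{itemize}
The size of the instance is polynomial in $k$, $h$ and $\ell$.
To bound the rank, take the indicator functions of the prizes, of the tokens, of the option items of each group, and of the tickets of each constraint.
Add, for each of the $8k$ pairs $(c, z)$, the function that equals $\lambda^{w_{c, z}(o)}$ on the option items of each kind $(z, o)$.
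These functions span all the utility functions, so $r \le 2 + 3k + 4k + 8k \le 17k$.

\begin{lemma}
\label{lem:gap}
If some selection of options satisfies all the constraints, then $OPT \ge \ell \Omega$.
Otherwise $OPT \le (4k + 2) \Omega$.
\end{lemma}
\begin{proof}
Suppose the options $o_z$ satisfy all the constraints.
Give all the prizes to $a_1$, and give each chooser of $z$ exactly $\ell$ items of kind $(z, o_z)$.
A guard of kind $(c, z, y)$ receives a ticket of $c$ if $y \le w_{c, z}(o_z)$, and a token otherwise.
There are enough tickets by Eq.~(\ref{eq:constraint}).
Agent $a_1$ and the choosers envy nobody, and no guard is strongly envied since each holds one item.
A guard of kind $(c, z, y)$ values the bundle of a chooser of $z$ at $\ell \lambda^{w_{c, z}(o_z) - y}$.
This is at most the value of a ticket, and if $y > w_{c, z}(o_z)$ it is at most $\ell / \lambda$, the value of a token.
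She values the bundles of $a_1$ and of the other choosers at $0$.
So the allocation is EF1, and completing it shows that $OPT \ge \ell \Omega$.

Conversely, suppose an EF1 allocation has welfare greater than $(4k+2) \Omega$.
Then $a_1$ holds at least $4k + 2$ prizes, so every chooser has utility at least $4k+1$ by Eq.~(\ref{eq:subset}).
For each group $z$, some chooser of $z$ holds no prize, and thus holds at least $4k+1$ option items of $z$.
For each constraint $c$ involving $z$, mark one of these items whose option maximizes $w_{c, z}$ among them.
Some item stays unmarked; let $(z, o_z)$ be its kind.

Consider a guard of kind $(c, z, y)$ with $y \le w_{c, z}(o_z)$.
The unmarked item and the item marked for $c$ are each worth at least $1$ to her, so her utility is at least $1$ by Eq.~(\ref{eq:subset}).
All the tokens together are worth less than $1$, so she holds a ticket of $c$ or an option item.
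Counting such guards for a constraint $c$ with groups $z, z'$ gives
\[
R \left( w_{c, z}(o_z) + w_{c, z'}(o_{z'}) \right) \le R (h+1) + (R - 1).
\]
By integrality, Eq.~(\ref{eq:constraint}) holds for every constraint.
\end{proof}

\begin{theorem}
\label{thm:time}
Let $\varphi$ and $f$ be computable functions.
For unnormalized functions of rank $r$, USW-EF1 has no $\varphi(r)$-approximation algorithm with running time $f(r) |I|^{O(1)}$ unless FPT $=$ W[1],
and none with running time $f(r) |I|^{o(r / \log r)}$ unless ETH fails.
\end{theorem}
\begin{proof}
Choose an integer $\ell > (4k+2) \max_{r \le 17k} \varphi(r)$, depending only on $k$.
By Lemma~\ref{lem:gap}, a $\varphi(r)$-approximation algorithm has $SOL > (4k+2) \Omega$ exactly when the required labeling exists.
The instance has rank at most $17k$, and it is constructed in time $f'(k)\, h^{O(1)}$ for a computable function $f'$.
Both claims follow from the hardness results quoted above.
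\end{proof}

\section{Conclusion}
For additive utility functions, a bounded rank suffices for approximating USW-EF1 within a constant in polynomial time, regardless of the number of agents or of types.
Unless P $=$ NP, the best such constant for unnormalized functions is $2^{\Theta(r)}$, and under ETH the exponent of our running time is nearly optimal.

The base of the exponential lies between $2^{1/4}$ and $256$, and its true value is open.
So is the best ratio at rank two, where the item preference order of \cite{MCC25} is still available.
It would also be useful to remove the doubly exponential factor $f(r)$, which comes from enumerating the numbers of slots.
Finally, the agents can share a preference order without having low rank, for instance when the quotient of any two utility functions is monotone along one common order of the items.
We do not know the approximability of USW-EF1 for such instances.

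\begin{thebibliography}{99}
\bibitem{A09}
N.~Alon.
Perturbed identity matrices have high rank: proof and applications.
{\em Combinatorics, Probability and Computing}, 18:3--15, 2009.

\bibitem{AK08}
B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
{\em Journal of Computer and System Sciences}, 74:97--114, 2008.

\bibitem{AHM23}
H.~Aziz, X.~Huang, N.~Mattei, and E.~Segal-Halevi.
Computing welfare-maximizing fair allocations of indivisible goods.
{\em European Journal of Operational Research}, 307:773--784, 2023.

\bibitem{BBS20}
S.~Barman, U.~Bhaskar, and N.~Shah.
Optimal bounds on the price of fairness for indivisible goods.
In {\em Proceedings of WINE}, 2020.

\bibitem{BGJ19}
S.~Barman, G.~Ghalme, S.~Jain, P.~Kulkarni, and S.~Narang.
Fair division of indivisible goods among strategic agents.
In {\em Proceedings of AAMAS}, 2019. arXiv:1901.09427.

\bibitem{BKV18}
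S.~Barman, S.~K. Krishnamurthy, and R.~Vaish.
Finding fair and efficient allocations.
In {\em Proceedings of EC}, 2018.

\bibitem{BLM21}
X.~Bei, X.~Lu, P.~Manurangsi, and W.~Suksompong.
The price of fairness for indivisible goods.
{\em Theory of Computing Systems}, 65:1069--1093, 2021.

\bibitem{BKT13}
A.~Bhaskara, R.~Krishnaswamy, K.~Talwar, and U.~Wieder.
Minimum makespan scheduling with low rank processing times.
In {\em Proceedings of SODA}, 2013.

\bibitem{BDN20}
J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta.
One dollar each eliminates envy.
In {\em Proceedings of EC}, 2020.

\bibitem{BLL25}
X.~Bu, Z.~Li, S.~Liu, J.~Song, and B.~Tao.
Approximability landscape of welfare maximization within fair allocations.
In {\em Proceedings of EC}, 2025. arXiv:2205.14296.

\bibitem{B11}
E.~Budish.
The combinatorial assignment problem: approximate competitive equilibrium from equal incomes.
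{\em Journal of Political Economy}, 119:1061--1103, 2011.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
{\em Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem{GK06}
R.~Garg and S.~Kapoor.
Auction algorithms for market equilibrium.
{\em Mathematics of Operations Research}, 31:714--729, 2006.

\bibitem{KPS22}
C.~Kroer, A.~Peysakhovich, E.~Sodomka, and N.~E. Stier-Moses.
Computing large market equilibria using abstractions.
{\em Operations Research}, 70:329--351, 2022.

\bibitem{LMM04}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In {\em Proceedings of EC}, 2004.

\bibitem{MCC25}
J.~Ma, Y.~Chen, G.~Chen, M.~Gong, G.~Lin, and A.~Zhang.
Maximizing social welfare among EF1 allocations at the presence of two types of agents.
In {\em Proceedings of ISAAC}, 2025. Full version: arXiv:2509.09641.

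\bibitem{M10}
D.~Marx.
Can you beat treewidth?
{\em Theory of Computing}, 6:85--112, 2010.

\bibitem{NE26}
T.~T. Nguyen and K.~Elbassioni.
Maximizing $p$-mean social welfare in the high-multiplicity setting: few agent types and few item types.
arXiv:2610.04417, 2026.
\end{thebibliography}

\end{document}
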